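# OVERPREDICTION IN MARKOWITZ'S PORTFOLIO OPTIMIZATION: A SHORT PROOF BY ADDING ONE ASSET AT A TIME

Claude

*Autonomous unpublished manuscript*

Bai, Liu, and Wong (2009) showed that the plug-in estimate of the optimal mean-variance return is almost surely asymptotic to $(1-y)^{-1/2}$ times the true value. Their theorem assumes that the ratio of dimension to sample size tends to $y\in(0,1)$, that returns are affine images of iid variables with a finite fourth moment, and that the three parameters of the efficient frontier, divided by the sample size, have nondegenerate limits. We give a self-contained proof under the same assumptions. Adding the assets one at a time yields an exact identity from which the factor can be read off. The errors are controlled by Kolmogorov's maximal inequality and the Borel–Cantelli lemma, and no eigenvalue estimate or Stieltjes transform is needed. The proportional consistency of the bootstrap-corrected return follows.

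KEY WORDS: mean-variance optimization, overprediction, Gram–Schmidt orthogonalization, martingale, bootstrap method.

## 1. INTRODUCTION

An investor who follows Markowitz (1952) needs the mean vector and covariance matrix of $p$ asset returns, and usually has only $n$ observations from which to estimate them. Optimizing with the sample quantities is known to give misleading results (Michaud 1989). Bai, Liu, and Wong (2009), henceforth BLW, measured the effect when $p/n\to y\in(0,1)$. Under the assumptions recalled in Section 2, their main result (their Theorem 3.2) says that the estimated optimal return is too large by the factor $\sqrt\gamma$, where $\gamma=1/(1-y)$. Their bootstrap correction rests on this result.

The difficulty is to find the almost sure limit of a quadratic form in the inverse sample covariance matrix. BLW use the eigenvector theorem of Bai, Miao, and Pan (2007), which is proved by Stieltjes transforms. Because $1/x$ is unbounded at the origin, this route also needs the smallest-eigenvalue theorem of Bai and Yin (1993). A further lemma on bilinear forms, a leave-two-out expansion for the sample mean, and a contour integral complete their argument.

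Other work simplifies parts of the problem. For normal returns, exact Wishart distributions are available (Kan and Zhou 2007; El Karoui 2010), but they depend on rotational invariance. Yaskov (2015) gives a short proof of the Marčenko–Pastur law, which by itself controls neither a given direction nor the smallest eigenvalue. Rubio and Mestre (2011) and Stark and Dörnemann (2026) treat resolvents in given directions. Their almost sure results assume at least eight moments and exclude the spectral parameter zero, which is the one needed here.

Our proof does not use the spectrum. The quadratic form is the squared length of the shortest solution of a linear system with one equation per asset, and we impose these equations one at a time. The perpendicular from asset $j$ to its predecessors has squared length about $n-j$, and each of the $p-j$ later assets subtracts about one from it. Every asset therefore enters with the same coefficient,
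$$(n-j)-(p-j)=n-p,$$
and $\gamma$ is the limit of $n/(n-p)$. One extra equation accounts for both the sample mean and the centering of the covariance matrix. One martingale lemma controls all the errors.

The tools are classical. Successive perpendiculars underlie the decomposition of Bartlett (1933) and Girko's method for random determinants (see Nguyen and Vu 2014). The update of the shortest solution is that of Greville (1960). Iterating a maximal inequality is an idea associated with Hoffmann-Jørgensen (1974), and the martingale decomposition of a quadratic form appears, for example, in Bhansali, Giraitis, and Kokoszka (2007). The closest work in method is Dörnemann and Dette (2022), who combine perpendiculars with this decomposition to study *diagonal entries* of the inverse sample covariance matrix. Without normality, a general direction cannot be rotated into a coordinate direction. Our contribution is to handle general directions through identity (A.2), which we have not seen used for this purpose.

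Section 2 states the model and the basic limit theorem. Section 3 deduces the results of BLW. The Appendix contains the remaining proofs.

## 2. THEORY

Throughout, $p=p(n)<n$, $p/n\to y\in(0,1)$, and $\gamma=1/(1-y)$. Vectors and matrices may depend on $n$. We write $\mathbf 1$ for a vector of ones and $\|\cdot\|$ for the Euclidean norm.

### 2.1. Optimal Solution

Let the returns have mean $\boldsymbol\mu\ne0$ and positive definite covariance matrix $\Sigma$. For a fixed risk level $\sigma_0>0$, the optimal return is
$$R=\max\{\mathbf c^T\boldsymbol\mu:\ \mathbf c^T\mathbf 1\le1,\ \mathbf c^T\Sigma\mathbf c\le\sigma_0^2\}.\tag{2.1}$$
Put $A=\boldsymbol\mu^T\Sigma^{-1}\boldsymbol\mu$, $B=\mathbf 1^T\Sigma^{-1}\mathbf 1$, and $C=\mathbf 1^T\Sigma^{-1}\boldsymbol\mu$. The following formula is standard (see Merton 1972 and BLW). We prove it in the Appendix for completeness.

**PROPOSITION 2.1.** *The optimal return is*
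$$R=\begin{cases}\sigma_0\sqrt A,&\text{if }\sigma_0C\le\sqrt A,\\[2pt] C/B+\sqrt{(\sigma_0^2-1/B)(A-C^2/B)},&\text{otherwise.}\end{cases}$$

Like BLW, we assume that
$$(A,B,C)/n\to(a_1,a_2,a_3),\qquad a_1a_2-a_3^2>0.\tag{2.2}$$
For large $n$, the first case of the proposition applies if $a_3<0$ and the second if $a_3>0$. If $a_3=0$, the two expressions have the same limit after division by $\sqrt n$. Hence
$$\frac R{\sqrt n}\to\rho:=\begin{cases}\sigma_0\sqrt{a_1},&a_3\le0,\\[2pt] \sigma_0\sqrt{(a_1a_2-a_3^2)/a_2},&a_3>0.\end{cases}\tag{2.3}$$
Multiplying all three $a_i$ by $\gamma$ multiplies $\rho$ by $\sqrt\gamma$. It remains to show that estimation has exactly this effect.

### 2.2. Large-Dimensional Quadratic Forms

Let $Y=(y_{jk})$ be a $p\times n$ matrix whose entries have mean zero and variance one. The setting of BLW is the following.

**(I)** $Y$ is the upper left corner of a double array of iid variables with a finite fourth moment.

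We use only a weaker condition, which will also cover the bootstrap sample.

**(II)** For each $n$ the entries are independent, $Ey_{jk}^4\le\kappa$ for a constant $\kappa$, and $\delta_n:=n^{-1/2}\max_{j,k}|y_{jk}|\to0$ almost surely (a.s.).

To see that (I) implies (II), note that for every $\varepsilon>0$,
$$\sum_{j,k\ge1}P\big(y_{jk}^2>\varepsilon^2\max(j,k)\big)\le\sum_{m\ge1}2m\,P(y_{11}^2>\varepsilon^2m)<\infty.$$
Almost surely only finitely many of the events on the left occur, so $\limsup\delta_n\le\varepsilon$.

For a martingale $M_k=D_1+\dots+D_k$ with filtration $(\mathcal F_k)$, we call the $D_k$ its *steps* and $\sum_kE(\|D_k\|^2\mid\mathcal F_{k-1})$ its *total variance*.

**LEMMA 2.1.** *For each $n$, consider at most $n^2$ square-integrable martingales of finite length, started at zero and taking values in Euclidean spaces. Let $J_n$ be the largest norm of any of their steps, and $V_n$ the largest of their total variances. If almost surely $J_n\to0$ and $V_n=O(n^{-1/2})$, then the largest norm attained by any of these martingales tends to zero a.s.*

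Write $\mathbf z_1,\dots,\mathbf z_p\in\mathbb R^n$ for the rows of $Y$.

**LEMMA 2.2.** *Assume (II). For $1\le j\le p$, let $Q_j$ be an orthogonal projection in $\mathbb R^n$ that is a measurable function of $\mathbf z_1,\dots,\mathbf z_{j-1}$. Then*
$$\max_j|\mathbf z_j^TQ_j\mathbf z_j-\operatorname{tr}Q_j|=o(n)\quad\text{a.s.}$$

Set $\mathbf z_0=\mathbf 1\in\mathbb R^n$, and let $Z$ be the $(p+1)\times n$ matrix with rows $\mathbf z_0,\dots,\mathbf z_p$.

**THEOREM 2.1.** *Assume (II). Almost surely, $ZZ^T$ is invertible for all large $n$. For every sequence of nonrandom unit vectors $\mathbf u=(u_0,\dots,u_p)^T$,*
$$(n-p)\,\mathbf u^T(ZZ^T)^{-1}\mathbf u\to1\quad\text{a.s.}$$

The two lemmas and the theorem are proved in the Appendix.

## 3. ESTIMATION

### 3.1. Plug-In Estimator

We observe $\mathbf x_k=\boldsymbol\mu+\Sigma^{1/2}\mathbf y_k$ for $k=1,\dots,n$, where $\mathbf y_k$ is the $k$th column of $Y$. Let
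$$\bar{\mathbf x}=\frac1n\sum_k\mathbf x_k,\qquad S=\frac1{n-1}\sum_k(\mathbf x_k-\bar{\mathbf x})(\mathbf x_k-\bar{\mathbf x})^T.$$
The plug-in allocation $\hat{\mathbf c}$ solves (2.1) with $(\bar{\mathbf x},S)$ in place of $(\boldsymbol\mu,\Sigma)$, and the estimated return is $\hat R=\hat{\mathbf c}^T\bar{\mathbf x}$. The next statement contains Theorems 3.1 and 3.2 of BLW.

**THEOREM 3.1.** *Assume (2.2), and assume (I) or, more generally, (II). With $\rho$ as in (2.3), almost surely*
$$\lim\frac{\hat R}{\sqrt n}=\lim\frac{\hat{\mathbf c}^T\boldsymbol\mu}{\sqrt n}=\sqrt\gamma\,\rho>\rho=\lim\frac R{\sqrt n}.$$

**REMARK 3.1.** The theorem includes the case $a_3=0$, which BLW leave out. For $a_3<0$, their displayed limits omit the factor $\sigma_0$ that appears in their Proposition 2.1, and we have restored it. They also express $\gamma$ as the integral of $1/x$ against the Marčenko–Pastur law. We do not need that expression, but it agrees with ours. With $a=(1-\sqrt y)^2$ and $b=(1+\sqrt y)^2$, integration by parts gives
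$$\int_a^b\frac{\sqrt{(b-x)(x-a)}}{2\pi yx^2}\,dx=\frac1{2y}\Big(\frac{a+b}{2\sqrt{ab}}-1\Big)=\frac1{1-y}.$$

Theorem 3.1 follows from a restatement of Theorem 2.1 in terms of $\bar{\mathbf x}$ and $S$.

**LEMMA 3.1.** *Assume (II). Almost surely, $S$ is invertible for all large $n$. If $s\in\mathbb R$ is fixed and $\mathbf h\in\mathbb R^p$ is nonrandom, with $(s\boldsymbol\mu+\mathbf h)^T\Sigma^{-1}(s\boldsymbol\mu+\mathbf h)/n\to\alpha<\infty$, then*
$$(s\bar{\mathbf x}+\mathbf h)^TS^{-1}(s\bar{\mathbf x}+\mathbf h)/n\to\gamma\alpha\quad\text{a.s.}$$

*Proof.* Let $\bar{\mathbf y}=n^{-1}\sum_k\mathbf y_k$. The Schur complement of the upper left entry $n$ of $ZZ^T$ is
$$YY^T-n\bar{\mathbf y}\bar{\mathbf y}^T=(n-1)\Sigma^{-1/2}S\Sigma^{-1/2},$$
so $S$ is invertible whenever $ZZ^T$ is. Put $\mathbf v=\Sigma^{-1/2}(s\boldsymbol\mu+\mathbf h)$ and $\mathbf u=(-s,\mathbf v^T)^T$. Since $\Sigma^{1/2}(\mathbf v+s\bar{\mathbf y})=s\bar{\mathbf x}+\mathbf h$, block inversion gives
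$$\mathbf u^T(ZZ^T)^{-1}\mathbf u=\frac{s^2}n+\frac{(s\bar{\mathbf x}+\mathbf h)^TS^{-1}(s\bar{\mathbf x}+\mathbf h)}{n-1}.$$
By Theorem 2.1 and homogeneity, the left side is a.s. $(1+o(1))(s^2+\|\mathbf v\|^2)/(n-p)$, which tends to $\gamma\alpha$. □

*Proof of Theorem 3.1.* Applying Lemma 3.1 to $\bar{\mathbf x}$, $\mathbf 1$, and $\bar{\mathbf x}+\mathbf 1$ gives
$$\frac1n\big(\bar{\mathbf x}^TS^{-1}\bar{\mathbf x},\ \mathbf 1^TS^{-1}\mathbf 1,\ \mathbf 1^TS^{-1}\bar{\mathbf x}\big)\to\gamma\,(a_1,a_2,a_3)\quad\text{a.s.}\tag{3.1}$$
Thus (2.3), applied to $(\bar{\mathbf x},S)$, yields $\hat R/\sqrt n\to\sqrt\gamma\rho$. Since $\hat{\mathbf c}^TS\hat{\mathbf c}\le\sigma_0^2$, the Cauchy–Schwarz inequality and Lemma 3.1 with $s=1$, $\mathbf h=-\boldsymbol\mu$ give
$$|\hat{\mathbf c}^T(\bar{\mathbf x}-\boldsymbol\mu)|^2\le\sigma_0^2\,(\bar{\mathbf x}-\boldsymbol\mu)^TS^{-1}(\bar{\mathbf x}-\boldsymbol\mu)=o(n)\quad\text{a.s.}\tag{3.2}$$
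Hence $\hat{\mathbf c}^T\boldsymbol\mu/\sqrt n$ has the same limit. □

### 3.2. Bootstrap-Corrected Estimation

The parametric resample of BLW is $\mathbf x_k^*=\bar{\mathbf x}+S^{1/2}\mathbf y_k^*$. For each $n$, the vectors $\mathbf y_1^*,\dots,\mathbf y_n^*$ are independent and standard normal, and the whole family is independent of the data. Compute $\bar{\mathbf x}^*$, $S^*$, $\hat{\mathbf c}^*$, and $\hat R^*$ from the resample, and set
$$\hat R_b=\hat R+\gamma^{-1/2}(\hat R-\hat R^*),\qquad\hat{\mathbf c}_b=\hat{\mathbf c}+\gamma^{-1/2}(\hat{\mathbf c}-\hat{\mathbf c}^*).$$
We recover their Theorem 3.3 and the consistency of the corrected return.

**THEOREM 3.2.** *Under the assumptions of Theorem 3.1, almost surely*
$$\frac{\sqrt\gamma\,(R-\hat R)}{\hat R-\hat R^*}\to1,\qquad\frac{\hat R_b}R\to1,\qquad\frac{\hat{\mathbf c}_b^T\boldsymbol\mu}R\to1.$$

*Proof.* Standard normal entries satisfy (II), because $P(\delta_n>\varepsilon)\le2n^2e^{-\varepsilon^2n/2}$ is summable. Condition on the data. By (3.1), the population $(\bar{\mathbf x},S)$ satisfies (2.2) with limits $\gamma a_i$, so Theorem 3.1 gives $\hat R^*/\sqrt n\to\gamma\rho$.

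By (3.2), Lemma 3.1 applies to the resample with $s=1$, $\mathbf h=-\boldsymbol\mu$, and $\alpha=0$. The Cauchy–Schwarz inequality then gives $\hat{\mathbf c}^{*T}\boldsymbol\mu=\hat R^*+o(\sqrt n)$. All three assertions now follow from $\sqrt\gamma+\gamma^{-1/2}(\sqrt\gamma-\gamma)=1$. □

**REMARK 3.2.** Theorems 2.1, 3.1, and 3.2 remain true if, for each $n$, the entries of $Y$ are iid from one fixed law with mean zero, variance one, and a finite fourth moment, with any dependence between different $n$. The last part of the Appendix gives the reduction. It is not needed under (I).

## 4. CONCLUSION

Under the assumptions of BLW, overprediction comes down to a count of degrees of freedom. Each asset enters with the coefficient $n-p$, whereas the sample covariance matrix is normalized by $n-1$. This inflates the three frontier parameters by $\gamma$ and the optimal return by $\sqrt\gamma$. The proof needs no information about eigenvalues, and under (II) it does not require identically distributed entries.

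## APPENDIX

*Proof of Proposition 2.1.* Put $\mathbf m=\Sigma^{-1/2}\boldsymbol\mu$, $\mathbf e=\Sigma^{-1/2}\mathbf 1$, and $\mathbf g=\Sigma^{1/2}\mathbf c$. We maximize $\mathbf g^T\mathbf m$ over the ball $\|\mathbf g\|\le\sigma_0$ subject to $\mathbf g^T\mathbf e\le1$. The maximizer over the ball, $\sigma_0\mathbf m/\sqrt A$, is feasible exactly when $\sigma_0C\le\sqrt A$.

Otherwise the maximum lies on the hyperplane $\mathbf g^T\mathbf e=1$. This cuts the ball in a disc with center $\mathbf e/B$ and radius $\sqrt{\sigma_0^2-1/B}$. The objective equals $C/B$ at the center, and the component of $\mathbf m$ parallel to the disc has length $\sqrt{A-C^2/B}$. □

*Proof of Lemma 2.1.* We use Kolmogorov's maximal inequality in Doob's form: a square-integrable martingale started at zero satisfies
$$P\big(\max_k\|M_k\|\ge\varepsilon\big)\le\varepsilon^{-2}\sum_kE\|D_k\|^2.$$

Stop each martingale just before its accumulated conditional variance would exceed $n^{-1/3}$. This is a stopping time, and almost surely it changes nothing for large $n$. We may therefore assume that $V_n\le n^{-1/3}$ always.

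Fix $\varepsilon>0$. Let $\tau_0=0$, and let $\tau_{i+1}$ be the first $k>\tau_i$ with $\|M_k-M_{\tau_i}\|\ge\varepsilon$, or $\infty$ if there is none. The maximal inequality for $M_k-M_{\min(k,\tau_i)}$ gives
$$P(\tau_{i+1}<\infty)\le\varepsilon^{-2}n^{-1/3}P(\tau_i<\infty).$$
Hence $P(\tau_{12}<\infty)\le\varepsilon^{-24}n^{-4}$. By a union bound and the Borel–Cantelli lemma, almost surely $\tau_{12}=\infty$ for all the martingales once $n$ is large. Their norms are then at most $12(\varepsilon+J_n)$, and $\varepsilon$ is arbitrary. □

*Proof of Lemma 2.2.* Write $Q=Q_j$ and $\mathbf z_j=(\xi_1,\dots,\xi_n)^T$. Reveal the earlier rows first, and then $\xi_1,\dots,\xi_n$ in order. Let $L$ be the strictly lower triangular part of $Q$, and put $\boldsymbol\zeta=L\mathbf z_j$. The rows of $L$ and its columns $L_{\cdot l}$ have norm at most one. We apply Lemma 2.1 three times, each time to all $j$ together.

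1. The $pn$ sums $n^{-1/2}\zeta_k=n^{-1/2}\sum_lL_{kl}\xi_l$ have steps at most $\delta_n$ and total variance at most $1/n$. Thus $\max_k|\zeta_k|=o(\sqrt n)$ a.s., uniformly in $j$.

2. The vector sums $n^{-3/4}\boldsymbol\zeta=n^{-3/4}\sum_l\xi_lL_{\cdot l}$ have steps at most $\delta_n$ and total variance at most $n^{-1/2}$. Thus $\|\boldsymbol\zeta\|^2=o(n^{3/2})$ a.s., uniformly in $j$.

3. Since $\zeta_k$ is known before $\xi_k$ is revealed,
$$\frac{\mathbf z_j^TQ\mathbf z_j-\operatorname{tr}Q}n=\frac1n\sum_k\big[Q_{kk}(\xi_k^2-1)+2\zeta_k\xi_k\big]$$
is a martingale sum. Its steps are at most $\delta_n^2+1/n+2\delta_n\max_k|\zeta_k|/\sqrt n=o(1)$. Its total variance is at most $(2\kappa n+8\|\boldsymbol\zeta\|^2)/n^2=O(n^{-1/2})$. It therefore tends to zero a.s., uniformly in $j$. □

*Proof of Theorem 2.1.*

**Step 1: perpendiculars.** Let $P_j$ be the orthogonal projection onto the orthogonal complement of $\mathbf z_0,\dots,\mathbf z_{j-1}$, with $P_0=I$. Put $d_j=\mathbf z_j^TP_j\mathbf z_j=\|P_j\mathbf z_j\|^2$, so that $d_0=n$. Since $\operatorname{tr}P_j\ge n-p$, Lemma 2.2 shows that almost surely all the $d_j$ are positive for large $n$. The rows of $Z$ are then linearly independent, so $\operatorname{tr}P_j=n-j$ and
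$$\max_j|d_j-(n-j)|=o(n)\quad\text{a.s.}\tag{A.1}$$

**Step 2: an identity.** Starting from $\mathbf w_{-1}=0$, define
$$\mathbf w_j=\mathbf w_{j-1}+\frac{u_j-\mathbf z_j^T\mathbf w_{j-1}}{d_j}\,P_j\mathbf z_j,\qquad j=0,\dots,p,$$
with $\mathbf w_j=\mathbf w_{j-1}$ if $d_j=0$. Put $r_j=\|\mathbf w_j\|$. Write $\mathbf w_{j-1}=r_{j-1}\mathbf b_j$, where $\mathbf b_j$ is a unit vector (the first coordinate vector if $r_{j-1}=0$), and set $\eta_j=\mathbf z_j^T\mathbf b_j$.

Suppose that all the $d_j$ are positive. The $j$th update enforces the equation $\mathbf z_j^T\mathbf w_j=u_j$ and preserves the earlier equations. Thus $\mathbf w_p$ solves $Z\mathbf w=\mathbf u$ and lies in the row space of $Z$. Consequently,
$$\mathbf w_p=Z^T(ZZ^T)^{-1}\mathbf u,\qquad r_p^2=\mathbf u^T(ZZ^T)^{-1}\mathbf u.$$
Since $P_j\mathbf z_j\perp\mathbf w_{j-1}$, the $r_j$ are nondecreasing and $d_j(r_j^2-r_{j-1}^2)=(u_j-r_{j-1}\eta_j)^2$. Equivalently,
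$$u_j^2=d_j(r_j^2-r_{j-1}^2)-r_{j-1}^2\eta_j^2+2r_{j-1}u_j\eta_j.$$
Sum over $j$, and write $r_{j-1}^2$ and $r_{j-1}$ in the last two terms as sums of their increments. This gives
$$1=\sum_{j=0}^p(r_j^2-r_{j-1}^2)\Big(d_j-\sum_{i=j+1}^p\eta_i^2\Big)+2\sum_{j=0}^p(r_j-r_{j-1})\sum_{i=j+1}^pu_i\eta_i.\tag{A.2}$$

**Step 3: the limit.** For $i\ge1$, the unit vector $\mathbf b_i$ depends only on the rows before $\mathbf z_i$. Given those rows, $\eta_i$ has mean zero, variance one, and fourth moment at most $\kappa+3$. Lemma 2.2 with $Q_i=\mathbf b_i\mathbf b_i^T$ gives $\max_{i\ge1}\eta_i^2=o(n)$ a.s. The martingales
$$\frac1n\sum_{i=1}^j(\eta_i^2-1)\qquad\text{and}\qquad\frac1{\sqrt n}\sum_{i=1}^ju_i\eta_i$$
therefore have steps $o(1)$ and total variance $O(1/n)$. By Lemma 2.1 and (A.1), almost surely and uniformly in $j$,
$$d_j-\sum_{i=j+1}^p\eta_i^2=(n-j)-(p-j)+o(n),\qquad\sum_{i=j+1}^pu_i\eta_i=o(\sqrt n).$$
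The increments in (A.2) are nonnegative and sum to $r_p^2$ and $r_p$, respectively. With $t=\sqrt{n-p}\;r_p$, the identity thus reads
$$1=(1+o(1))\,t^2+o(1)\,t.$$
Since $2t\le1+t^2$, it follows that $t^2\to1$. □

*Proof of Remark 3.2.* It suffices to extend Theorem 2.1. We may take the matrices for different $n$ to be independent. Indeed, by the two Borel–Cantelli lemmas, the conclusion in that case makes the failure probabilities summable for each tolerance, and so implies the conclusion under any joint law.

Let $\xi$ have the law of an entry. Since $E\xi^4<\infty$, the series $\sum_nnP(|\xi|>\varepsilon\sqrt n)$ converges for every $\varepsilon>0$. We can therefore choose $n^{1/4}\le t_n=o(\sqrt n)$ such that $\pi_n=nP(|\xi|>t_n)$ is summable. Call a row or column of $Y$ *bad* if it has an entry exceeding $t_n$ in absolute value. The proportion of bad rows, the proportion of bad columns, and the sum of $u_j^2$ over bad rows each have expectation at most $\pi_n$. All three tend to zero a.s.

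Let $q(Z,\mathbf u)=\inf\{\|\mathbf w\|^2:Z\mathbf w=\mathbf u\}$, which equals $\mathbf u^T(ZZ^T)^{-1}\mathbf u$ when $Z$ has full row rank. Delete the bad rows and the matching coordinates of $\mathbf u$ to obtain $(Z',\mathbf u')$. Delete instead the bad columns to obtain $Z''$. Then
$$q(Z',\mathbf u')\le q(Z,\mathbf u)\le q(Z'',\mathbf u).$$

Given the sets of bad rows, the random entries of $Z'$ are iid with the law of $\xi$ conditioned on $|\xi|\le t_n$. The same holds for $Z''$ given the sets of bad columns. This law has mean $m_n=O(t_n^{-3})=o(n^{-1/2})$ and standard deviation $s_n\to1$. Each of the two matrices thus has the form $T\tilde Z$, where the random entries of $\tilde Z$ are standardized and satisfy (II), and
$$T=\begin{pmatrix}1&0\\ m_n\mathbf 1&s_nI\end{pmatrix}=I+o(1)\quad\text{in operator norm.}$$
Now $q(T\tilde Z,\mathbf v)=q(\tilde Z,T^{-1}\mathbf v)$, and the proof of Theorem 2.1 is unchanged when there are $n-o(n)$ columns. Hence both outer terms above equal $(1+o(1))/(n-p)$ a.s. Moreover $Z''$, and therefore $Z$, has full row rank for all large $n$. □
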